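# The Least Possible Bias of Valid Differentially Private Distribution Estimates

Claude

*Autonomous unpublished manuscript*

**Abstract.** A private estimate of a cumulative distribution function (CDF) is usually required to be valid, that is, to describe a probability distribution. Validity creates a bias that remains when the estimates of many sites are averaged. We determine how small this bias can be for $n$ records and privacy budget $\epsilon\le1$, with $n\epsilon\ge2$. On every compact metric space, the least worst-case bias in earth mover's distance is, up to universal constants, $1/(n\epsilon)$ times the largest sum of nearest-neighbor distances among at most $\lceil n\epsilon\rceil$ points. One $\epsilon$-differentially private estimator attains this bound and its analogue for every Wasserstein distance of finite order. The lower bounds persist for $\delta\le1/(50n)$. For CDFs on $[0,1]$ under pure privacy, the least bias in $L^p$ is of order $\min\{1,p/(n\epsilon)\}$. Small bias need not cost accuracy: at three times the budget, any valid $\epsilon$-private estimator can be converted into one whose earth mover's bias has the optimal order and whose error grows by at most a constant factor. Finally, for $d$-variate CDFs with fixed $d\ge3$, pure privacy and large $n\epsilon$, we prove a lower bound of order $\log^{d-1/2}(n\epsilon)/(n\epsilon)$ on the $L^2$ bias.

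## I. Introduction

A CDF can be used to read off quantiles or to generate synthetic records only if it is nondecreasing and takes values in $[0,1]$. The noise that provides differential privacy (DP) [2] destroys both properties, so private estimators usually end with a repair step. Tao and Sarwate [1] perturb the coefficients of a functional approximation and then apply isotonic regression. They show that this repair never increases the $L^2$ error, and they list the effects of post-processing, $L^p$ losses and multivariate distributions as open directions.

Their work is motivated by data that are spread over sites or arrive in batches. In these settings the error of a single estimate is not the whole story, because averaging removes fluctuation and leaves bias. The decentralized projection method in [1] combines noisy moments before repairing them. This order of operations is unavailable when each site publishes a usable distribution, or a synthetic dataset, and an analyst pools the publications later. How much bias must such a publication have?

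Earlier work answers only parts of this question. Zhu et al. [3] analyze the bias of particular projections. Abowd et al. [4] show that nonnegativity forces a trade-off between the errors of point queries and sum queries. Kamath et al. [5] prove a trade-off between bias and accuracy for private mean estimation. The closest result is due to Raskhodnikova et al. [6] and concerns private sampling (see also [7]). In our terms, it says that on $T$ unordered categories the least bias in total variation is of order $T/(n\epsilon)$, when this quantity is small.

For domains with geometry, the literature concerns error. Boedihardjo et al. [8] achieve earth mover's error $O(\log^{3/2}(n\epsilon)/(n\epsilon))$ on the interval and give covering-number bounds for general spaces. He et al. [9] achieve the optimal $(n\epsilon)^{-1/d}$ on cubes of dimension $d\ge2$, and Feldman et al. [10] give instance-wise bounds that are tight up to logarithms. The logarithmic factors of the binary tree mechanism [11], [12] were recently shown to be necessary [13], [14]. Upper bounds on error also bound the bias, but lower bounds on error do not. To our knowledge, the least bias in earth mover's distance was unknown even on the interval.

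Our contributions, all for $\epsilon\le1$ and $n\epsilon\ge2$, are the following.

- We determine the least bias on every compact metric space and in every Wasserstein distance of finite order, up to universal constants, for $0\le\delta\le1/(50n)$ (Theorem 1).
- We determine the least bias of a univariate CDF in every $L^p$ norm under pure DP (Theorem 2). In $L^1$ and $L^2$ it is of order $1/(n\epsilon)$, with no logarithm.
- We convert any $(\epsilon,\delta)$-DP estimator into a valid $(3\epsilon,4\delta)$-DP estimator that attains the earth mover's bias of Theorem 1. Its error is at most a constant times the original error plus that bias (Theorem 3). The conversion is not claimed to be computationally efficient.
- We show that under pure DP, valid CDFs in a fixed dimension $d\ge3$ must pay a factor $\log^{d-1/2}(n\epsilon)$ in $L^2$ for large $n\epsilon$ (Theorem 4). We do not have a matching upper bound in this case.

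## II. Background

### A. Differential Privacy

A dataset $x$ is a multiset of $n$ points of a compact metric space $(\Omega,\rho)$ that has at least two points. Its empirical distribution is $P_x$. Two datasets are neighbors if one is obtained from the other by replacing one record.

**Definition 1.** An algorithm $M$ is $(\epsilon,\delta)$-DP if $\mathbb P[M(x)\in E]\le e^\epsilon\,\mathbb P[M(x')\in E]+\delta$ for all neighbors $x,x'$ and events $E$. The case $\delta=0$ is called pure DP, or $\epsilon$-DP.

We use composition, post-processing and group privacy in their standard forms. Throughout,
$$0<\epsilon\le1,\qquad n\epsilon\ge2,\qquad k=\lceil n\epsilon\rceil\le\tfrac32n\epsilon .$$
Constants denoted by $C$, or implied by $\asymp$, are universal except in Section VI.

### B. Valid Estimators and Their Bias

An estimator $M$ outputs a finite signed measure on $\Omega$. It is *valid* if the output is always a probability measure. For $X\sim P^n$, write $Q_P=\mathbb E\,M(X)$. The *bias* of $M$ in a given distance is $\sup_P\operatorname{dist}(Q_P,P)$.

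Our lower bounds concern this quantity. Our upper bounds control $\operatorname{dist}(\mathbb E M(x),P_x)$ for every fixed $x$, which is stronger by convexity. Drawing one point from $M(x)$ preserves both privacy and the mean. Hence the least bias is also the best accuracy of private sampling in the sense of [6].

Let $W_p$ be the Wasserstein distance of order $p$, so that $W_1$ is the earth mover's distance. For a signed measure $\sigma$, let $\|\sigma\|_W$ be the supremum of $\int\phi\,d\sigma$ over 1-Lipschitz functions $\phi$ that vanish at a fixed point. Then $W_1(P,Q)=\|P-Q\|_W$. On $[0,1]$ we write $F_\sigma(y)=\sigma([0,y])$, and $W_1(P,Q)=\|F_P-F_Q\|_1$.

**Definition 2.** For distinct points $z_1,\dots,z_\ell\in\Omega$, let $r_i=\min_{j\ne i}\rho(z_i,z_j)$. For $1\le p<\infty$, define
$$R_p(k)=\sup_{2\le\ell\le k}\ \sup_{z_1,\dots,z_\ell}\Big(\frac1k\sum_{i=1}^{\ell}r_i^p\Big)^{1/p}.$$

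The sum $\sum_i r_i$ is the remote-pseudoforest objective from dispersion problems [15]. Note that $R_1(k)\le R_p(k)$ and $\operatorname{diam}(\Omega)^p\le kR_p(k)^p/2$.

All our lower bounds use privacy through one inequality. The proofs of the lemmas are in the Appendix.

**Lemma 1 (Moving an Atom).** Let $M$ be valid and $(\epsilon,\delta)$-DP. Suppose $P'$ is obtained from $P$ by moving mass $a$ from a point $u$ to a point $z$, and $P'(\{z\})\ge1/2$. Then for every Borel set $B$,
$$Q_P(B)\le e^{4n\epsilon a}\big(Q_{P'}(B)+\delta/\epsilon\big).$$

**Table I. Key notation**

| Symbol | Meaning |
|---|---|
| $Q_P$ | mean output when the records are drawn from $P$ |
| $R_p(k)$ | nearest-neighbor quantity of Definition 2 |
| $v0,\ v1;\ \hat v$ | children of the cell $v$; its parent |
| $t_v,\ m_v$ | number of records in $v$; mass allocated to $v$ |
| $K$ | floor of the allocation, of order $1/\epsilon$ |

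## III. Distribution Estimation as Mass Allocation

Our estimators distribute the total mass $n$ down a *partition tree*. This is a binary tree of subsets, called cells, of a finite set. The root is the whole set, the leaves are singletons, and every non-leaf cell is the disjoint union of its two children. An *antichain* is a family of disjoint non-root cells.

The first lemma describes the usual bottom-up matching on a tree.

**Lemma 2 (Greedy Matching).** Let $\sigma$ be a signed measure of total mass zero on the leaves. For a non-leaf cell $v$, let $g_v=\min\{|\sigma(v0)|,|\sigma(v1)|\}$ if $\sigma(v0)\sigma(v1)<0$, and $g_v=0$ otherwise. Then $\sigma^+$ can be transported to $\sigma^-$ by carrying, for each $v$, mass $g_v$ between points of $v$. Moreover, $\sum_{v\subseteq c}g_v\le\sigma^+(c)$ for every cell $c$.

We will arrange that mass is carried only within the parents of the cells of an antichain. The next lemma bounds the cost of doing so. Part (a) uses the nested nets behind Christ's dyadic cubes [16] and needs no doubling condition.

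For a power of two $T\ge2$, let $G_T=\{0,1/T,\dots,(T-1)/T\}$. We identify the cells of its dyadic tree with half-open intervals.

**Lemma 3 (Cost of an Antichain).**

(a) Every finite subset of $\Omega$ with at least two points has a partition tree in which every antichain $\mathcal A$ of at most $k$ cells satisfies
$$\sum_{c\in\mathcal A}\operatorname{diam}(\hat c)^p\le50^p\,kR_p(k)^p\qquad\text{for all }1\le p<\infty.$$

(b) Every antichain $\mathcal A$ in the dyadic tree of $G_T$ satisfies
$$\Big\|\sum_{c\in\mathcal A}\mathbf 1_{\hat c}\Big\|_p\le2\min\{p,\log_2T\}\qquad\text{for all }1\le p\le\infty.$$

To pass from $\Omega$ to a finite set, choose $k$ points in turn, each as far as possible from the earlier ones, stopping if $\Omega$ is exhausted. We call the result the *greedy net*. If its covering radius $r$ is positive, it consists of $k$ points at mutual distances at least $r$, so $r\le R_1(k)$. Rounding the records to the greedy net therefore moves each by at most $R_1(k)$, and it maps neighbors to neighbors.

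## IV. Allocation with a Floor

### A. The Allocation and Its Sensitivity

Algorithm 1 follows the true counts, except that a cell which is split according to the data must give each child mass at least $K$. It adds no noise. We write $\operatorname{clip}(t;a,b)$ for the point of $[a,b]$ nearest to $t$.

> **Algorithm 1: Allocation with a Floor**
>
> **Input:** a partition tree, the counts $t_v$, and an integer $K\ge1$.
>
> **Output:** the measure $\mu$ with $\mu(v)=m_v$ for all cells $v$.
>
> Give the root mass equal to the number of records. At each non-leaf cell $v$, from the top down:
> 1. If $m_v\ge2K$, set $m_{v0}=\operatorname{clip}(t_{v0};K,m_v-K)$.
> 2. If $m_v<2K$, set $m_{v0}=m_v/2$. In the *integer version*, set $m_{v0}=\lfloor m_v/2\rfloor$.
> 3. Set $m_{v1}=m_v-m_{v0}$.

A non-leaf cell with $m_v\ge2K$ is *active*. A child of an active cell is a *main cell*, and a main cell that is not active is *terminal*. Every main cell $c$ satisfies
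$$K\le m_c\le m_{\hat c}-K.\tag{1}$$
In particular, the terminal cells form an antichain of at most $n/K$ cells.

**Lemma 4 (Sensitivity).** Let $\mu$ and $\mu'$ be the allocations before and after one record is added.

(a) In both versions, $\mu'\ge\mu$. In the integer version, the masses therefore increase by one along a single root-to-leaf path and are unchanged elsewhere.

(b) In the version with exact halving, $\mu'\le(1+1/K)\mu$ if the larger dataset has more than $2K$ records.

Neither bound depends on the depth of the tree. This is why no logarithm appears below.

**Lemma 5 (Allocation Error).** Let $n\ge2K$. In both versions, $\mu$ can be transported to $nP_x$ by carrying mass at most $3K$ within $\hat c$ for each terminal cell $c$ with $m_c<2K$, and leaving all other mass in place.

### B. The Least Bias on a Metric Space

**Theorem 1 (Least Wasserstein Bias).** Let $\Omega$ be a compact metric space, $\epsilon\le1$, $n\epsilon\ge2$ and $k=\lceil n\epsilon\rceil$.

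(a) There is a valid $\epsilon$-DP estimator $M$ such that, for every dataset $x$ and every $1\le p<\infty$,
$$W_p(\mathbb EM(x),P_x)\le500\,R_p(k).$$

(b) If $\delta\le1/(50n)$, every valid $(\epsilon,\delta)$-DP estimator satisfies, for every $1\le p<\infty$,
$$\sup_PW_p(Q_P,P)\ge R_p(k)/500.$$

*Proof.* (a) Round the records to the greedy net and take the tree of Lemma 3(a). Run Algorithm 1 with exact halving and $K=\lceil1/\epsilon\rceil\le2/\epsilon$. Draw a point from $\mu/n$ and output the point mass there. Then $\mathbb EM(x)=\mu/n$.

If $n\le2K$, every split is even, so the output is independent of the data. In this case $k\le4$, so $\operatorname{diam}(\Omega)\le2R_p(k)$ and the bound holds.

Now let $n>2K$. Two neighbors are each obtained by adding one record to a common dataset. By Lemma 4, their allocations agree within a factor $1+1/K\le e^\epsilon$ at every point. This proves privacy.

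There are at most $n/K\le k$ terminal cells. For the rounded dataset $\bar x$, Lemmas 5 and 3(a) give
$$W_p(\mu/n,P_{\bar x})^p\le\frac{3K}{n}\,50^pkR_p(k)^p\le9\cdot50^pR_p(k)^p.$$
Adding the rounding error gives at most $451R_p(k)$.

(b) Fix $z_1,\dots,z_\ell$ with $2\le\ell\le k$, ordered so that $r_\ell$ is the smallest of the $r_i$. The open balls $B_i=B(z_i,r_i/2)$ are disjoint. Put $a=1/(2k)$. For $\omega\in\{0,1\}^{\ell-1}$, let $P_\omega$ give mass $a\omega_i$ to $z_i$ for $i<\ell$, and the remaining mass, which is at least $1/2$, to $z_\ell$. Write $Q_\omega=Q_{P_\omega}$.

If $\omega_i=0$, all the mass of $Q_\omega$ in $B_i$ must travel at least $r_i/2$. If $\omega_i=1$, mass at least $(a-Q_\omega(B_i))_+$ must reach $z_i$ from outside $B_i$. Each observation gives a lower bound on the transport cost. Averaging the two bounds,
$$W_p(Q_\omega,P_\omega)^p\ge\frac12\sum_{i<\ell}\Big(\frac{r_i}2\Big)^p\Big[(1-\omega_i)Q_\omega(B_i)+\omega_i\big(a-Q_\omega(B_i)\big)_+\Big].\tag{2}$$

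Fix all coordinates except $\omega_i$, and let $q_0,q_1$ be the values of $Q_\omega(B_i)$ for $\omega_i=0,1$. Since $4n\epsilon a\le2$, Lemma 1 gives $q_0\ge e^{-2}q_1-\delta/\epsilon$. Since $a\ge1/(3n\epsilon)$, we have $\delta/\epsilon\le3a/50$. Hence
$$q_0+(a-q_1)_+\ge e^{-2}a-\delta/\epsilon\ge a/14.$$
For uniform $\omega$, each bracket in (2) thus has mean at least $a/28$. Because $\sum_{i<\ell}r_i^p\ge\frac12\sum_{i\le\ell}r_i^p$, some $\omega$ satisfies
$$W_p(Q_\omega,P_\omega)^p\ge\frac{2^{-p}}{224\,k}\sum_{i\le\ell}r_i^p.$$
Take $p$-th roots and the supremum over configurations. ∎

**Remark 1.** For $T$ points at mutual distance one, $R_1(k)=\min\{T,k\}/k$, which recovers the rate in [6].

For $[0,1]^d$ with the maximum metric, disjointness of the balls gives $\sum_ir_i^d\le2^d$. Grids and pairs of points then show that $R_p(k)\asymp k^{-1/\max\{p,d\}}$. For $d\ge2$, the least earth mover's bias therefore has the same order as the entire privacy error of one site [9]. In the worst case, pooling any number of separately produced private synthetic datasets improves that error by at most a constant factor.

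### C. CDFs in $L^p$

The orders $p=1,2,\infty$ correspond to the earth mover's, energy and Kolmogorov–Smirnov distances used in [1]. Write $G_\infty=[0,1]$.

**Theorem 2 (Least $L^p$ Bias).** Let $\epsilon\le1$, $n\epsilon\ge2$ and $1\le p\le\infty$. Let $T\ge2$ be a power of two, or $T=\infty$. Over valid $\epsilon$-DP estimators on $G_T$,
$$\inf_M\sup_P\|F_{Q_P}-F_P\|_p\asymp\min\Big\{1,\frac{\min\{p,\log_2T\}}{n\epsilon}\Big\}.$$

*Proof.* For the upper bound with $T<\infty$, use the estimator of Theorem 1(a) on the dyadic tree of $G_T$, without rounding. The bound is trivial if $n\le2K$. Otherwise, observe that carrying mass $g$ within an interval changes the CDF by at most $g$ on that interval and not at all elsewhere. Lemmas 5 and 3(b) therefore give
$$\|F_{\mu/n}-F_{P_x}\|_p\le\frac{6K}n\min\{p,\log_2T\}.$$
For $T=\infty$ and $p<\infty$, first round down to a grid $G_{T'}$. This changes the CDF by at most $(T')^{-1/p}$ in $L^p$, which is at most $1/(n\epsilon)$ for large $T'$. The case $T=p=\infty$ is trivial.

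The lower bound is a packing argument in the style of [19]. Let $b$ be the bias and $\ell=\lfloor\min\{p,\log_2T,n\epsilon\}\rfloor$. We must show that $b\ge\ell/(Cn\epsilon)$. For $\ell=1$ this follows from Theorem 1(b), because $\|\cdot\|_p\ge\|\cdot\|_1$ and $R_1(k)\ge1/k$.

Let $\ell\ge2$, $h=2^{-\ell}$ and $a=\ell/(16n\epsilon)$, and suppose that $b\le a/8$. Let $y_i$ range over the $2^{\ell-2}$ odd multiples of $h$ in $(1/2,1)$. The intervals $I_i=(y_i-h,y_i+h)$ are disjoint. Put $P_0=\delta_0$ and $P_i=(1-a)\delta_0+a\delta_{y_i}$.

On any interval of length $h$, the average of $|F_{Q_{P_i}}-F_{P_i}|$ is at most $bh^{-1/p}\le2b$. Comparing the averages on the two halves of $I_i$ gives $Q_{P_i}(I_i)\ge a-4b\ge a/2$. By Lemma 1, $Q_{P_0}(I_i)\ge e^{-\ell/4}a/2$.

On the other hand, the bias bound at $P_0$ gives $Q_{P_0}((1/2,1])\le2b\le a/4$. Thus $2^{\ell-2}e^{-\ell/4}\le1/2$, which is false for $\ell\ge2$. ∎

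**Remark 2.** The endpoint $p=\infty$ is closely related to the known accuracy of the exponential mechanism for one quantile [21]. Bias can be of strictly smaller order than error. For fixed $\epsilon$ and $T=n$, the lower bounds for pure private counting [13], [14] give $L^\infty$ error of order $\log^2n/n$ and root mean squared $L^2$ error of order $\log^{3/2}n/n$. The corresponding least biases are of order $\log n/n$ and $1/n$.

## V. Removing the Bias of an Arbitrary Estimator

The estimator of Theorem 1 outputs a single point, so its error is large. We now obtain the same order of bias while keeping the accuracy of any given estimator $M$.

The main idea is to apply $M$ to noise. Once a noisy histogram is public, learning its noise is equivalent to learning the histogram. The noise has a known distribution, so its conditional mean given the output of $M$ leaves an exactly centered residual. The floor of Algorithm 1 then leaves room for this residual, and little repair is needed.

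Reductions to data-independent noise go back to [18]. Our pruning step adapts PrivTree [17], with (1) taking the place of its depth penalty. The last step is a top-down consistency pass of the kind used in [9].

> **Algorithm 2: Valid Estimation with Small Bias**
>
> **Input:** a partition tree with a fixed point $z_v$ in each cell, a dataset $x$, and an $(\epsilon,\delta)$-DP estimator $M$. Let $z_*$ be the point of the root, $\epsilon_0=\epsilon/11$ and $K=\lceil16/\epsilon_0\rceil$.
>
> 1. Compute the masses $m_v$ by the integer version of Algorithm 1.
> 2. Starting at the root, stop at each visited non-leaf cell $v$ independently with probability $s(m_v)$, where $s(m)=\frac78e^{-\epsilon_0(m-2K)_+}$. Otherwise visit both children. Let $\mathcal L$ be the set of leaves of the resulting pruned tree.
> 3. For $c\in\mathcal L$, set $h_c=m_c+\xi_c$, where the $\xi_c$ are independent integers with $\mathbb P(\xi_c=j)\propto e^{-\epsilon_0|j|}$.
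> 4. Form $x^+$ and $x^-$ by listing $(\xi_c)_+$, respectively $(\xi_c)_-$, copies of each $z_c$ in a fixed order. Truncate each list, or pad it with $z_*$, to length $n$. Run $M$ on both.
> 5. Let $\mathcal G=\big(\mathcal L,\sum_c\xi_c,M(x^+),M(x^-)\big)$. Set $Z_c=h_c-\mathbb E[\xi_c\mid\mathcal G]$.
> 6. Set $Y(\text{root})=n$. Going down the pruned tree, set $Y(v0)=\operatorname{clip}(Z(v0);0,Y(v))$ and $Y(v1)=Y(v)-Y(v0)$.
>
> **Output:** the probability measure $Y/n$.

Here a vector indexed by $\mathcal L$ is identified with a measure on the points $z_c$.

**Proposition 1.** Algorithm 2 is $(3\epsilon,4\delta)$-DP.

*Proof.* Consider Step 2. The probability of a given pruned tree is a product of factors $s(m_v)$ and $1-s(m_v)$. By Lemma 4(a), adding a record raises $m_v$ by one along one path. That path contains at most one stopping factor, which decreases by a factor of at most $e^{\epsilon_0}$. A continuation factor changes only if $m_v\ge2K$, and then
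$$0\le\log\frac{1-s(m_v+1)}{1-s(m_v)}\le8\epsilon_0s(m_v)=7\epsilon_0e^{-\epsilon_0(m_v-2K)}.$$
By (1), these masses are spaced at least $K$ apart. The terms therefore sum to at most $7\epsilon_0/(1-e^{-16})\le8\epsilon_0$. So adding a record changes the log-probability by an amount in $[-\epsilon_0,8\epsilon_0]$, and Step 2 is $9\epsilon_0$-DP under replacement.

Given $\mathcal L$, replacing a record changes $(m_c)_{c\in\mathcal L}$ by at most two unit steps. Hence Step 3 is $2\epsilon_0$-DP.

Given $\mathcal L$ and $h$, the vector $\xi=h-m$ also changes by at most two unit steps. Each step replaces at most one record in one of $x^+,x^-$. Hence Step 4 is $(2\epsilon,(1+e^\epsilon)\delta)$-DP.

Given $\mathcal L$, the joint law of $\xi$ and $\mathcal G$ does not depend on $x$. The conditional mean in Step 5 is therefore a fixed function of $\mathcal G$. Since $\sum_c\xi_c=\sum_ch_c-n$, Steps 5 and 6 are post-processing. Composition completes the proof. ∎

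To describe the accuracy, let $\|\cdot\|$ be any seminorm on finite signed measures, and put $D=\sup_{y,z}\|\delta_y-\delta_z\|$. Fix $q\in\{1,2\}$ and suppose that
$$\big(\mathbb E\|M(x)-P_x\|^q\big)^{1/q}\le\alpha\quad\text{for all datasets }x.\tag{3}$$
A *move of size $g$ in $v$* is a difference of two nonnegative measures of mass $g$ supported on $v$.

**Proposition 2.** Assume (3) and $n\ge2K$. For every $x$, the output of Algorithm 2 can be written as $P_x+U+V$, where:

(a) $\mathbb EU=0$ and $(\mathbb E\|U\|^q)^{1/q}\le4\alpha+CD/(n\epsilon)$;

(b) $nV$ is a sum, over the main cells $c$, of moves in $\hat c$ whose sizes $\gamma_c$ satisfy $(\mathbb E\gamma_c^2)^{1/2}\le CKe^{-m_c/K}$.

*Proof.* Let $\eta=\xi-\mathbb E[\xi\mid\mathcal G]$ and $\bar\mu=\sum_{c\in\mathcal L}m_c\delta_{z_c}$, so that $Z=\bar\mu+\eta$. The measure $\eta$ has mean zero. It also has total mass zero, because $\mathcal G$ contains $\sum_c\xi_c$. Set
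$$nU=\eta,\qquad nV=(\mu-nP_x)+(\bar\mu-\mu)+(Y-Z).\tag{4}$$

*Step 1: moment bounds.* Draw the coins of Step 2 in advance for all cells. Let $\Lambda$ be the number of leaves obtained by starting the pruning at a terminal cell. From there on, each non-leaf cell is split with probability $1/8$. Since $\frac78\cdot2+\frac18\cdot3^2\le3$, induction on the height gives $\mathbb E2^\Lambda\le3$.

Let $c$ be a main cell or the root, and let $N_c$ count the members of $\mathcal L$ contained in $c$. Then $N_c$ is at most the sum of the independent variables $\Lambda$ of the terminal cells in $c$. There are at most $m_c/K$ of these, so $\mathbb E2^{N_c}\le3^{m_c/K}$.

Write $|\xi|_c$ and $|\eta|_c$ for the sums of absolute values over the members of $\mathcal L$ contained in $c$. With $w=e^{-\epsilon_0/2}$, a single noise variable $\xi_0$ satisfies
$$\mathbb Ee^{\epsilon_0|\xi_0|/2}=\frac{(1+w)^2}{1+w^2}\le2.$$
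Since $8/K\le\epsilon_0/2$, the Cauchy–Schwarz and conditional Jensen inequalities give
$$\mathbb Ee^{4|\eta|_c/K}\le\mathbb Ee^{8|\xi|_c/K}\le\mathbb E2^{N_c}\le3^{m_c/K}.\tag{5}$$
Using $t_+^2\le K^2e^{4t/K}$, we obtain
$$\mathbb E(|\eta|_c-m_c)_+^2\le K^2e^{-2m_c/K},\qquad\mathbb E(\|\xi\|_1-n)_+^2\le K^2.\tag{6}$$

*Step 2: the centered part.* The measure
$$A=nM(x^+)-nM(x^-)+\Big(\sum_c\xi_c\Big)\delta_{z_*}$$
is a function of $\mathcal G$. It would equal $\xi$ if $M$ were exact and no list were truncated. Truncation drops at most $(\|\xi\|_1-n)_+$ records, and each contributes at most $D$ to $\|\xi-A\|$. By (3) and (6),
$$(\mathbb E\|\xi-A\|^q)^{1/q}\le2n\alpha+DK.$$
Since $\eta=(\xi-A)-\mathbb E[\xi-A\mid\mathcal G]$, Jensen's inequality proves (a).

*Step 3: the remainder.* We treat the three terms of $nV$ in (4) separately.

The first has the required form by Lemma 5.

The second consists of a move of size $m_v$ in each non-singleton $v\in\mathcal L$. Those inside a non-singleton terminal cell $c$ have total size at most $m_c<2K$, and we assign them to $c$. An active cell $v$ belongs to $\mathcal L$ with probability at most $e^{-16(m_v/K-2)}$. Its move therefore has root mean square size at most
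$$m_ve^{-8(m_v/K-2)}\le CKe^{-m_v/K}.$$
We assign it to the main cell $v0$, whose mass is smaller than $m_v$.

For the third, apply Lemma 2 to $\sigma=Y-Z$ on the pruned tree. At a non-leaf cell $v$ of this tree there are three cases.

- If $Z(v0)$ is not clipped, then $\sigma(v0)=0$.
- If it is clipped to $0$, then $\sigma(v0)=(Z(v0))_-$.
- If it is clipped to $Y(v)$, then $\sigma(v0)<0$ and $\sigma(v1)=-Z(v1)$.

In every case $g_v\le(Z(v0))_-+(Z(v1))_-$.

If $v$ is active, each child $c$ contributes at most $(|\eta|_c-m_c)_+$, and (6) applies. Otherwise $v$ lies in a non-singleton terminal cell $c$. There are at most $N_c$ such cells $v$, and each has $g_v\le|\eta|_c$. Since $m_c<2K$, (5) gives $\mathbb E(N_c|\eta|_c)^2\le CK^2$. This proves (b). ∎

**Theorem 3 (Small Bias and Small Error Together).** Let $\Omega$ be a compact metric space, $\epsilon\le1$ and $n\epsilon\ge2$. Let $M$ be an $(\epsilon,\delta)$-DP estimator, valid or not, with $\mathbb E\|M(x)-P_x\|_W\le\alpha$ for all $x$. There is a valid $(3\epsilon,4\delta)$-DP estimator $M'$ such that, for all $x$,
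$$W_1(\mathbb EM'(x),P_x)\le CR_1(k),\qquad\mathbb EW_1(M'(x),P_x)\le4\alpha+CR_1(k).$$
If $M$ is valid and $\delta\le1/(50n)$, the second bound is $O(\alpha)$.

*Proof.* If $n<2K$, then $k$ is bounded and $\operatorname{diam}(\Omega)\le CR_1(k)$, so a constant output suffices. Otherwise, round to the greedy net and run Algorithm 2 on the tree of Lemma 3(a). Privacy is Proposition 1.

By (1), for each $i\ge1$ the main cells with $\lfloor m_c/K\rfloor=i$ form an antichain $\mathcal A_i$ of at most $n/K\le k$ cells. A move of size $g$ in $v$ has $\|\cdot\|_W$ at most $g\operatorname{diam}(v)$. Proposition 2(b) and Lemma 3(a) give
$$\mathbb E\|V\|_W\le\frac{CK}n\sum_{i\ge1}e^{-i}\sum_{c\in\mathcal A_i}\operatorname{diam}(\hat c)\le CR_1(k).$$
Both bounds now follow from Proposition 2(a) with $q=1$, since $D/(n\epsilon)=\operatorname{diam}(\Omega)/(n\epsilon)\le R_1(k)$.

If $M$ is valid, its bias is at most $\alpha$ by convexity. Theorem 1(b) then gives $R_1(k)\le500\alpha$. ∎

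We return to the decentralized setting. Sites can equally be read as batches of a stream.

**Corollary 1 (Averaging Valid CDFs).** Let $\epsilon\le1$ and $n\epsilon\ge2$. Suppose that each of $S$ sites holds $n$ independent records from a CDF $F$ on $[0,1]$, and publishes a valid $\epsilon$-DP CDF computed from its own records alone. Let $\bar F$ be the average of these CDFs. There is a site estimator, not depending on $S$, such that for every $F$,
$$\big(\mathbb E\|\bar F-F\|_2^2\big)^{1/2}\le C\left(\frac1{\sqrt{nS}}+\frac{\log^{3/2}(n\epsilon)}{n\epsilon\sqrt S}+\frac1{n\epsilon}\right).$$
Conversely, for every $S$ and all choices of site estimators, $\sup_F\mathbb E\|\bar F-F\|_2\ge1/(Cn\epsilon)$.

*Proof.* For the upper bound we may assume that $n\epsilon$ exceeds a large constant. Round down to $G_T$ with $(n\epsilon)^2\le T<2(n\epsilon)^2$, at an $L^2$ cost of at most $1/(n\epsilon)$. Run Algorithm 2 on the dyadic tree with budget parameter $\epsilon/3$, taking for $M$ the Laplace tree mechanism [11], [12]. This $M$ satisfies (3) with $\|\sigma\|=\|F_\sigma\|_2$, $q=2$ and $\alpha=C\log^{3/2}(T)/(n\epsilon)$.

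Minkowski's inequality, Proposition 2(b) and Lemma 3(b) give
$$\big(\mathbb E\|F_V\|_2^2\big)^{1/2}\le\frac{CK}n\sum_{i\ge1}e^{-i}\Big\|\sum_{c\in\mathcal A_i}\mathbf 1_{\hat c}\Big\|_2\le\frac C{n\epsilon}.$$
Given the data, the terms $F_U$ of different sites are independent and centered. Their average therefore has root mean square norm at most $C\alpha/\sqrt S$. The pooled empirical CDF contributes at most $1/\sqrt{nS}$.

For the converse, running the estimator of a uniformly random site is a valid $\epsilon$-DP estimator whose mean CDF is $\mathbb E\bar F$. Apply Theorem 2 and Jensen's inequality. ∎

**Remark 3.** The last term exceeds the sampling error once $S>n\epsilon^2$. It is caused by validity: an unrepaired noisy histogram with $T$ bins has $L^2$ bias at most $T^{-1/2}$, for any $T$. Repairing before averaging is therefore costly for large $S$, whichever repair is used.

## VI. Multivariate CDFs

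On $[0,1]^d$, let $F_\sigma(y)=\sigma([0,y_1]\times\dots\times[0,y_d])$. The $L^2$ norm now tests many overlapping shapes of boxes at once, and a logarithmic factor appears in the bias. Constants in this section depend on $d$.

**Theorem 4 (Multivariate Lower Bound).** For every $d\ge3$ there is a constant $C_d$ such that, if $\epsilon\le1$ and $n\epsilon\ge C_d$, every valid $\epsilon$-DP estimator on $[0,1]^d$ satisfies
$$\sup_P\|F_{Q_P}-F_P\|_2\ge\frac{\log^{d-1/2}(n\epsilon)}{C_d\,n\epsilon}.$$

The proof uses the Haar functions of Roth's discrepancy bound [20] to build a test function that is large only very close to the atoms of $P$. Privacy keeps $Q_P$ away from these points, and validity prevents it from compensating elsewhere.

*Proof.* Fix a small $\theta\in(0,1)$, to be chosen in terms of $d$. For an integer $j$, put $N=\lfloor\theta^{2d-4}j^{d-2}2^j\rfloor$. Take the smallest $j\ge1$ with $\theta jN\ge4n\epsilon$. Once $\theta$ is fixed and $n\epsilon$ is large,
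$$j\asymp\log(n\epsilon),\qquad N\asymp n\epsilon/j,\qquad2^j\asymp N/j^{d-2}.\tag{7}$$
The constants $C$ in Steps 2 and 3 do not depend on $\theta$.

*Step 1: the test function.* Let $B$ range over the dyadic boxes of volume $2^{-j}$. They have $J=\binom{j+d-1}{d-1}\asymp j^{d-1}$ shapes. Let $\tau_B$ be the product of the tent functions of height one on the sides of $B$. The product Haar function of $B$, with values $\pm1$ on $B$, has inner product $\pm2^{-d-j}\int\tau_B\,d\sigma$ with $F_\sigma$. These Haar functions are orthogonal, so Bessel's inequality gives
$$\|F_\sigma\|_2^2\ge4^{-d}2^{-j}\sum_B\Big(\int\tau_B\,d\sigma\Big)^2.\tag{8}$$

Draw $u_1,\dots,u_N$ independently and uniformly from the cube, and set
$$P=\frac12\delta_0+\frac1{2N}\sum_i\delta_{u_i},\qquad w_B=\sum_i\big(\tau_B(u_i)-\mathbb E\tau_B(u_i)\big),\qquad\Phi=\sum_Bw_B\tau_B.$$
We have $\int\tau_B=2^{-d-j}$, $\int\tau_B^2=3^{-d}2^{-j}$ and $\tau_B(0)=0$. Therefore
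$$\mathbb E\sum_Bw_B^2\le NJ,\qquad\mathbb E\int\Phi\,dP=\frac J2\big(3^{-d}-4^{-d}2^{-j}\big)\ge\frac{3^{-d}J}4.\tag{9}$$
We will show that
$$\mathbb E\int\Phi\,dQ_P\le3^{-d}J/8.\tag{10}$$

Put $\Gamma(u,y)=\sum_B\tau_B(u)\tau_B(y)\ge0$. Let $a_l$ be the number of leading binary digits shared by the $l$-th coordinates of $u$ and $y$, and let $\kappa(u,y)=\sum_la_l-j$. A box with sides $2^{-b_1},\dots,2^{-b_d}$ has both points in its interior only if $b_l\le a_l$ for all $l$. Hence $\Gamma=0$ if $\kappa<0$, and $\Gamma\le\min\{J,(\kappa+1)^{d-1}\}$ otherwise.

For fixed $y$ and uniform $u$, the $a_l$ are independent geometric variables. Thus, for integers $t\ge0$,
$$\mathbb P(\kappa=t)\le Cj^{d-1}(1+t)^{d-1}2^{-j-t}.\tag{11}$$
Split $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0=\Gamma\,\mathbf 1\{\kappa\le\theta j\}$. Then
$$\Phi(y)\le\Phi_0(y)+\sum_i\Gamma_1(u_i,y),\qquad\Phi_0(y)=\sum_i\big(\Gamma_0(u_i,y)-\mathbb E\Gamma_0(u_i,y)\big).$$

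*Step 2: close to the atoms.* Let $P_i$ be obtained from $P$ by moving the atom $u_i$ to the origin. Lemma 1 gives $Q_P\le e^{2n\epsilon/N}Q_{P_i}\le e^{\theta j/2}Q_{P_i}$. Since $Q_{P_i}$ is independent of $u_i$, (11) yields
$$\mathbb E\int\sum_i\Gamma_1(u_i,y)\,Q_P(dy)\le CN2^{-j}J\,j^{2d-2}e^{\theta j/2}2^{-\theta j}.$$
This tends to zero as $j\to\infty$, because $N2^{-j}\le j^{d-2}$ and $e^{1/2}<2$.

*Step 3: away from the atoms.* Put $\lambda=\frac12(\theta j+1)^{-(d-2)}$. Then $\lambda\Gamma_0\le(\kappa+1)/2$ whenever $\Gamma_0>0$. By (11), for every $y$,
$$\log\mathbb Ee^{\lambda\Phi_0(y)}\le N\lambda^2\,\mathbb E\big[\Gamma_0^2e^{\lambda\Gamma_0}\big]\le CN\lambda^2j^{d-1}2^{-j}.$$
On each dyadic cube of side $2^{-2j-1}$, the indicator $\mathbf 1\{\kappa\le\theta j\}$ does not depend on $y$, and $\Gamma$ is multilinear in $y$. The supremum of $\Phi_0$ on such a cube is therefore its limit at one of the vertices. These limits obey the same moment bound, and there are at most $e^{Cj}$ of them. For $\theta j\ge1$ it follows that
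$$\mathbb E\sup_y\Phi_0(y)\le\frac{Cj}\lambda+CN\lambda j^{d-1}2^{-j}\le C\theta^{d-2}j^{d-1}.$$
Because $Q_P$ is a probability measure, $\int\Phi_0\,dQ_P\le\sup_y\Phi_0(y)$. Since $d\ge3$, choosing $\theta$ small and then $n\epsilon$ large proves (10).

*Step 4: conclusion.* By (9), (10) and the Cauchy–Schwarz inequality,
$$\mathbb E\sum_B\Big(\int\tau_B\,d(P-Q_P)\Big)^2\ge\frac{(3^{-d}J/8)^2}{NJ}.$$
By (8) and (7), some $P$ satisfies
$$\|F_{Q_P}-F_P\|_2^2\ge\frac{J}{CN2^j}\asymp\frac{j^{2d-3}}{N^2}\asymp\frac{j^{2d-1}}{(n\epsilon)^2}.\qquad∎$$

## VII. Future Directions

The exact exponent for multivariate CDFs remains open. The tensor product of Laplace trees, followed by projection onto the valid CDFs, has error $O(\log^{3d/2}(n\epsilon)/(n\epsilon))$. This leaves a logarithmic gap with Theorem 4, whose proof also does not cover $d=2$.

Algorithm 1 takes time linear in the size of the tree, but Algorithm 2 uses a conditional expectation. An efficient substitute, with constants small enough for experiments, would be useful. The dependence on $p$ in Theorem 2 under approximate DP is also unknown to us. Finally, the converse in Corollary 1 assumes that each site uses only its own records. It would be interesting to know how quickly the bias can decay when sites may consult earlier publications.

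## Appendix: Proofs

**Proof of Lemma 1.** Draw $X'\sim(P')^n$. Move each record at $z$ to $u$ independently with probability $a/P'(\{z\})\le2a$. The resulting dataset $X$ has law $P^n$. If $H$ records are moved, then
$$\mathbb E[e^{\epsilon H}\mid X']\le\big(1+2a(e^\epsilon-1)\big)^n\le e^{4n\epsilon a}.$$
By validity, the statistic $M(x)(B)$ lies in $[0,1]$. Writing $f(x)=\mathbb E[M(x)(B)]$, group privacy gives
$$f(X)\le e^{\epsilon H}f(X')+\delta\,\frac{e^{\epsilon H}-1}{e^\epsilon-1}\le e^{\epsilon H}\big(f(X')+\delta/\epsilon\big).$$
Take expectations, first conditionally on $X'$. ∎

**Proof of Lemma 2.** Process the cells from the leaves upward. In each cell, match as much of the still unmatched positive mass as possible with unmatched negative mass. By induction, the mass left unmatched in $v$ has a single sign and total $\sigma(v)$. The amount matched at $v$ is therefore $g_v$, and nothing remains at the root. All positive mass matched at cells inside $c$ is part of $\sigma^+(c)$. ∎

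**Proof of Lemma 3.** (a) Let $\Omega'$ be the finite set and $s_j=5^{-j}\operatorname{diam}(\Omega')$. Choose nested sets $\mathcal N_0\subseteq\mathcal N_1\subseteq\cdots$, where $\mathcal N_j\subseteq\Omega'$ is maximal with pairwise distances greater than $s_j$. Then $\mathcal N_0$ is a single point, and $\mathcal N_j=\Omega'$ for large $j$.

Attach each point of $\mathcal N_{j+1}$ to a nearest point of $\mathcal N_j$, which is within distance $s_j$. Every $y\in\Omega'$ then has an ancestor $\pi_j(y)\in\mathcal N_j$, and
$$\rho(y,\pi_j(y))\le\sum_{i\ge j}s_i=\tfrac54s_j.$$
The sets $\pi_j^{-1}(z)$, $z\in\mathcal N_j$, form nested partitions into blocks of diameter at most $5s_j/2$.

Suppose $z\in\mathcal N_j$ and $\rho(y,z)<s_j/4$. Then $\rho(\pi_{j+1}(y),z)<s_j/2$, so $z$ is the unique nearest point of $\mathcal N_j$ to $\pi_{j+1}(y)$, and $\pi_j(y)=z$. Thus $z$ is at distance at least $s_j/4$ from every point of $\Omega'$ outside its block.

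Whenever a block of level $j$ contains several blocks of level $j+1$, separate them by arbitrary binary splits. This produces a partition tree. A cell $c$ created by such a split contains a block of level $j+1$, while $\hat c$ lies in a block of level $j$. So $c$ contains a point whose distance from $\Omega'\setminus c$ is at least
$$s_j/20\ge\operatorname{diam}(\hat c)/50.$$
For an antichain with at least two cells, use these points in Definition 2. For a single cell, use $\operatorname{diam}(\Omega)^p\le kR_p(k)^p/2$.

(b) Let $f=\sum_{c\in\mathcal A}\mathbf 1_{\hat c}$. Each point lies in $\log_2T$ non-leaf cells, so $f\le2\log_2T$. The cells of $\mathcal A$ are disjoint, so $\|f\|_1\le2$.

For $1<p<\infty$, let $p'$ be the conjugate exponent, take $g\ge0$, and let $g^*$ be its dyadic maximal function. The average of $g$ over $\hat c$ is at most $g^*$ everywhere on $c$. By Doob's inequality,
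$$\int fg=\sum_{c\in\mathcal A}\int_{\hat c}g\le2\sum_{c\in\mathcal A}\int_cg^*\le2\|g^*\|_{p'}\le2p\|g\|_{p'}.$$
Duality gives $\|f\|_p\le2p$. ∎

**Proof of Lemma 4.** We use three facts about the splitting rule.

- A mass of at most $2K$ is halved regardless of the data.
- Every mass of at least $K$ is an integer.
- For fixed counts, the masses of both children are nondecreasing functions of the mass of the parent.

(a) Let $u$ be the added record. We prove from the top down that $m'_v\ge m_v$, and that if $u\in v$, then $m'_v=m_v+1$ or $m'_v\le2K$. Both claims hold at the root.

If $u\notin v$ or $m'_v\le2K$, the two datasets use the same nondecreasing rule at $v$, and the claims pass to the children. Otherwise $m'_v=m_v+1$ and $m_v\ge2K$, and there are two cases.

- Suppose $u\in v0$. If $t_{v0}\ge K$, then $m'_{v0}=m_{v0}+1$. If $t_{v0}<K$, then $m'_{v0}=m_{v0}=K$.
- Suppose $u\in v1$. If $t_{v0}\le m_v-K$, then $m'_{v1}=m_{v1}+1$. If $t_{v0}>m_v-K$, then $m'_{v1}=m_{v1}=K$.

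In each case the sibling gains zero or one, which completes the induction. The increments at the leaves are nonnegative and sum to one. In the integer version, exactly one leaf gains.

(b) Fix a leaf $y$. Let $c$ be the first cell on the path from the root to $y$ with $m'_c\le2K$, or let $c=\{y\}$ if there is none. By assumption $c$ is not the root, and $m'_{\hat c}>2K$. By (a) and integrality, $m_{\hat c}\ge2K$, so $m_c\ge K$. Below $c$, both allocations halve exactly. Therefore
$$\frac{\mu'(\{y\})}{\mu(\{y\})}=\frac{m'_c}{m_c}\le1+\frac1K.\qquad∎$$

**Proof of Lemma 5.** Apply Lemma 2 to $\sigma=\mu-nP_x$. Every non-leaf cell is either active or contained in a non-singleton terminal cell $c$. The cells inside such a $c$ carry total mass at most $\sigma^+(c)\le m_c<2K$.

At an active cell $v$ there are three cases.

- If $m_{v0}=t_{v0}$, then $g_v=0$.
- If $m_{v0}=K>t_{v0}$, then $g_v\le\sigma(v0)\le K$.
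- If $m_{v0}=m_v-K<t_{v0}$, then $\sigma(v0)<0$ and $g_v\le(\sigma(v1))_+\le m_{v1}=K$.

So $g_v\le K$, and $g_v>0$ only if $v$ has a child of mass exactly $K$. That child is terminal, and we charge $g_v$ to it. Each terminal cell $c$ with $m_c<2K$ is charged at most $3K$ in total, all of it carried within $\hat c$, and no other cell is charged. ∎
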